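\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dv}{div}

\title{\LARGE\bf When Do Signal Temporal Logic Tasks Need Sensor Communication?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of sensor messages required by a signal temporal logic (STL) task is studied for control-affine systems with unknown drift, bounded noise, unconstrained inputs, and known analytic, bracket-generating input vector fields. We call these fields contractive if some element of their Lie algebra has an equilibrium with a Hurwitz Jacobian, which is the generic case for two or more inputs. For contractive fields, any task that is robustly satisfied by a bounded Lipschitz signal from the initial state needs no message if a bound on drift and noise is known, and finitely many in total otherwise. If the fields are not contractive and their Lie algebra is finite-dimensional, staying within a small distance $\eps$ of a point for a time $T$ needs order $T/\eps$ messages in the worst case, whatever the triggering rule, message size, and input magnitude. An example shows that finite dimension cannot be dropped. For generic square systems of dimension at least three, the message count of this task falls from order $T/\eps$ to zero at input magnitudes of order $\eps^{-2}$.
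\end{abstract}

\section{Introduction}

Robots are increasingly given tasks that combine goals, safety constraints, and deadlines. Signal temporal logic (STL) \cite{maler} expresses such tasks, and space robustness \cite{donze} measures the margin by which they are met. Funnel-based feedback enforces a positive margin without a discrete abstraction and without a model of the drift. For fully actuated systems, this was shown for a fragment of STL in \cite{ppc} and for general formulas in \cite{das}.

These control laws read the state continuously. To relieve the link from sensor to controller, Lindemann, Maity, Baras, and Dimarogonas \cite{source} gave an event-triggered law for unknown drift, bounded noise, and a known input matrix. Sampled-data and event-triggered funnel controllers have since been developed in \cite{lanza,schaa}. Such results show that a particular rule is sufficient. They do not say how much communication a task requires, or whether it requires any.

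This paper shows that the answer is governed by the Lie algebra generated by the columns of the input matrix, assumed analytic and bracket generating. If this algebra contains a vector field with an exponentially stable equilibrium, persistent noise can be rejected forever without measurements, given a bound on drift and noise and sufficiently large inputs. This is the generic case. If it contains no such field and is finite-dimensional, then no scheme for holding a small ball improves on periodic sampling by more than a constant factor in the worst case. For finite-dimensional algebras, which include bilinear systems and the robots of \cite{source}, the optimal message rate at precision $\eps$ is therefore either zero or of order $1/\eps$.

That open-loop inputs can do the work of feedback is an old idea. It underlies vibrational control \cite{meerkov}, where a trace condition appears for linear systems, and sensorless manipulation \cite{erdmann}. Emulating Lie brackets by fast inputs is classical \cite{liu}, and \cite{agrachev} uses it to steer continuum ensembles under an approximation condition on the Lie algebra. Our synthesis builds on these ideas and needs a condition at a single point only.

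Known lower bounds on communication often count bits by a volume argument \cite{nair,colonius}. In particular, the use of the Brunn--Minkowski inequality against bounded noise is found in \cite{nair}. Limits of event triggering for linear systems are given in \cite{khojasteh,antunes}. Here, messages have arbitrary content and the input may shrink volumes at any rate. The main new step is to show that, in a finite-dimensional algebra, the absence of a stable equilibrium forces the conservation of a \emph{mixed norm} of the uncertainty set, and that noise increases this norm at a linear rate.

Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:problem} poses the problem. Section~\ref{sec:synthesis} contains the main result and the controllers, and Section~\ref{sec:lower} the lower bound. Generic systems, examples, and conclusions follow in Sections~\ref{sec:generic}--\ref{sec:conclusion}.

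\section{Notation and Preliminaries}\label{sec:prelim}

The Euclidean and induced norms are written $\|\cdot\|$, $B_\eps(p)$ is the closed ball, and $\mathsf e_i$ is the $i$th unit vector. A vector field $Y$ has Jacobian $DY$ and local flow $e^{tY}$, and $\partial_Y$ is the derivative along $Y$. The Lie bracket is $[Y,Z]:=DZ\,Y-DY\,Z$. We consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+w(t),\qquad x\in\R^n,\ u\in\R^m .
\end{equation}
Let $\cL^0$ be the real span of the columns $g_1,\dots,g_m$ of $g$, let $\cL^{k+1}:=\cL^k+[\cL^k,\cL^k]$, and let $\cL:=\bigcup_k\cL^k$. Only \emph{constant} coefficients are allowed in these spans.

\begin{assumption}\label{ass}
The drift $f$ is locally Lipschitz, and $w$ is bounded and piecewise continuous. The matrix $g$ is known and real analytic, and $\{Y(x)\,|\,Y\in\cL\}=\R^n$ for all $x$.
\end{assumption}

The rank condition is weaker than the condition $gg^T>0$ of \cite{source}, while analyticity is an additional requirement.

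\subsection{Signal Temporal Logic}

Formulas are given by $\phi::=\top\,|\,\mu\,|\,\neg\phi\,|\,\phi_1\wedge\phi_2\,|\,\phi_1U_{[a,b]}\phi_2$, where the predicate $\mu$ stands for $h(x)\ge0$ with $h$ continuous. Disjunction, eventually ($F$), and always ($G$) are derived as usual. Space robustness \cite{donze} is defined by $\rho^\top:=\infty$, $\rho^\mu(x,t):=h(x(t))$, $\rho^{\neg\phi}:=-\rho^\phi$, $\rho^{\phi_1\wedge\phi_2}:=\min(\rho^{\phi_1},\rho^{\phi_2})$, and, for until, by
\[
\sup_{t_1\in[t+a,t+b]}\min\Big(\rho^{\phi_2}(x,t_1),\inf_{t_2\in[t,t_1]}\rho^{\phi_1}(x,t_2)\Big).
\]
Positive robustness implies satisfaction. If the values of all predicate functions along a signal change by at most $\gamma$, so does the robustness.

\subsection{Event-Triggered Schemes}

A \emph{scheme} consists of a deterministic sensor and a deterministic controller. The sensor sends messages of arbitrary content. The messages sent in $[0,t]$, including their times, are determined by the state on $[0,t]$. The controller knows $g$, the task, and $x(0)$. Its input is piecewise continuous, and its restriction to $[0,t]$ is determined by the messages sent in $[0,t]$.

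Only sensor messages are counted. Unlike in \cite{source}, the controller may change the input between messages according to its clock.

\subsection{Contractive Input Fields}

\begin{definition}
The matrix $g$ is \emph{contractive at $p$} if some $Y\in\cL$ has $Y(p)=0$ and $DY(p)$ Hurwitz. It is \emph{contractive} if this holds at some $p\in\R^n$.
\end{definition}

\section{Problem Definition}\label{sec:problem}

A \emph{reference} is a bounded signal $x_d:\R_{\ge0}\to\R^n$ with a Lipschitz constant $v$ and with $x_d(0)=x(0)$. Suppose that $\rho^\phi(x_d,0)>r>0$. For small $\eps\in(0,1]$, the condition
\begin{equation}\label{eq:tube}
\|x(t)-x_d(t)\|<\eps\qquad\text{for all }t\ge0
\end{equation}
then implies $\rho^\phi(x,0)\ge r$, by uniform continuity of the predicate functions on compact sets. If all intervals in $\phi$ are bounded, any continuous signal from $x(0)$ with robustness above $r$ yields such a reference by piecewise linear interpolation. Finding $x_d$ does not involve the dynamics, and we take it as given. A number $\bar d>0$ is a \emph{drift bound} if $\|f(x)+w(t)\|\le\bar d$ whenever $\|x-x_d(t)\|\le\eps$.

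Lower bounds are proved for $x(0)=x_0$ and the holding task
\[
\phi_{\eps,T}:=G_{[0,T]}\big(\eps^2-\|x-x_0\|^2\ge0\big),
\]
which belongs to the concave fragment of \cite{source}.

\begin{problem}
Decide from $g$ whether messages are needed to achieve \eqref{eq:tube}. If they are, find the order of the least worst-case number of messages for $\phi_{\eps,T}$.
\end{problem}

\section{Control Synthesis}\label{sec:synthesis}

The main theorem comes first, and its proof occupies this section and the next.

\begin{theorem}[Main Result]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item Let $g$ be contractive, and fix a reference and $\eps\in(0,1]$. For each $\bar d$, one open-loop input achieves \eqref{eq:tube} for all $f,w$ with drift bound $\bar d$. There is also a scheme, independent of $f$, $w$, and $\bar d$, that achieves \eqref{eq:tube} with at most $\max(0,\lceil\log_2\bar d\rceil)$ messages on $[0,\infty)$. The inputs are bounded, piecewise constant, and free of Zeno behavior.
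\item Let $g$ not be contractive. Assume that $\dim\cL<\infty$, or that $n\le2$, or that all $g_i$ are divergence free. For every $x_0$ there is $c>0$ such that the following holds for every $f$, every $W>0$, all sufficiently small $\eps$, and all $T$. Any scheme that satisfies $\phi_{\eps,T}$ for all noises $\|w\|\le W$ sends, for one of them, at least
\[
\lfloor cWT/\eps\rfloor
\]
messages in $[0,T]$, even if it knows $f$ and $W$.
\item For any $g$, any reference, any $\eps\in(0,1]$, and a known drift bound $\bar d$, periodic sampling achieves \eqref{eq:tube} with at most $C(\bar d+v)T/\eps$ messages in $[0,T]$. The constant $C$ depends only on $g$ and the range of $x_d$.
\end{enumerate}
\end{theorem}

Parts 1 and 3 take three steps. Lemma~\ref{lem:jets} spreads contractivity from one point to all points, Lemma~\ref{lem:emul} emulates the flows of $\cL$, and Lemma~\ref{lem:tube} uses these flows to enforce \eqref{eq:tube}.

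\begin{lemma}\label{lem:jets}
Let $\Phi$ be a composition of flows of elements of $\cL$, defined near $p$, and let $Y\in\cL$. Then some element of $\cL$ has the same value and Jacobian at $p$ as $\Phi^*Y:=(D\Phi)^{-1}(Y\circ\Phi)$. In particular, a contractive $g$ is contractive at every point.
\end{lemma}

\begin{proof}
Write $jY:=(Y(p),DY(p))$. For $X\in\cL$, the curve $t\mapsto j\big((e^{tX})^*Y\big)$ is analytic. Its derivatives at $0$ are $j((\ad X)^lY)$, which lie in the finite-dimensional space $j\cL$. Hence the whole curve lies in $j\cL$. The value and Jacobian of $\Phi^*Y$ at $p$ depend only on those of $Y$ at $\Phi(p)$, so the claim extends to compositions.

If $Y$ vanishes at $\Phi(p)$, then $\Phi^*Y$ vanishes at $p$ and the two Jacobians are similar. By the Chow--Rashevskii theorem, any two points are joined by some $\Phi$.
\end{proof}

The synthesis takes place in a compact set. In Lemmas~\ref{lem:emul} and~\ref{lem:tube} we therefore multiply $g$ by a smooth cutoff that equals one on a large ball. Elements of $\cL^k$ are expanded in a fixed basis of brackets, and these brackets are formed from the cut-off columns. All derivatives are then bounded.

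\begin{lemma}\label{lem:emul}
Let $\mathcal Y\subset\cL^k$ be bounded. There is $C$ such that, for all $Y\in\mathcal Y$, all $\tau>0$, and all large integers $N$, some input on $[0,\tau]$ has the following properties.
\begin{itemize}
\item It has at most $CN^{k+1}$ constant pieces of equal length, and $\|u\|\le CN^k/\tau$.
\item The flow $\Phi_t$ of $\dot x=g(x)u$ and its inverse are $C$-Lipschitz.
\item $\sup_x\|\Phi_t(x)-e^{\sigma(t)Y}(x)\|\le C/N$ for some $\sigma(t)\in[0,1]$ with $\sigma(\tau)=1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\eta:=1/N$. A \emph{word} is a finite sequence of letters $a$ from a bounded subset of $\R^m$. It acts by following the fields $ga$ from left to right, each for time $\eta$. The inverse word reverses the order and the signs. The symbol $O(\eta^i)$ refers to every fixed $C^\nu$ norm, for $N$ large. Maps of the form $\id+O(\eta)$ are closed under composition and inversion. A word \emph{represents} $Y$ if its map is $\id+\eta Y+O(\eta^2)$ and all its intermediate maps are $\id+O(\eta)$. The letter $a$ represents $ga$.

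Let $\mathsf a,\mathsf b$ represent $Y,Z$, with maps $\Phi=\id+P$ and $\Psi=\id+Q$. By Taylor's formula,
\begin{align*}
\Psi\circ\Phi-\Phi\circ\Psi&=(Q\circ\Phi-Q)-(P\circ\Psi-P)\\
&=\eta^2[Y,Z]+O(\eta^3).
\end{align*}
Composing with $(\Phi\circ\Psi)^{-1}$ shows that $\mathsf a^{-1}\mathsf b^{-1}\mathsf{ab}$ has the map $\id+H$ with $H=\eta^2[Y,Z]+O(\eta^3)$.

Its $i$th power $\id+E_i$ satisfies $E_{i+1}=E_i+H\circ(\id+E_i)$. While $\|E_i\|_{C^\nu}\le1$, the increment has $C^\nu$ norm at most a constant times $\eta^2$. By induction, $E_i=O(\eta)$ for $i\le N$. Each increment is therefore $H+O(\eta^3)$, and $E_N=\eta[Y,Z]+O(\eta^2)$. Every intermediate map is a power $\id+E_i$ followed by at most four maps $\id+O(\eta)$. Thus $(\mathsf a^{-1}\mathsf b^{-1}\mathsf{ab})^N$ represents $[Y,Z]$.

Concatenation represents sums, and a coefficient of a bracket can be absorbed into one of its entries. So each $Y\in\mathcal Y$ is represented, with uniform constants, by a word of $O(N^k)$ letters. Its map $\Gamma$ equals $e^{\eta Y}+O(\eta^2)$, and $\Gamma^{\pm1}$ have Lipschitz constants $1+O(\eta)$. For $i\le N$, the maps $\Gamma^{\pm i}$ are hence uniformly Lipschitz, and a telescoping sum gives $\sup\|\Gamma^i-e^{i\eta Y}\|=O(\eta)$.

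Repeat this word $N$ times, which gives $L=O(N^{k+1})$ letters. For each letter $a$, apply $u=(\eta L/\tau)a$ for time $\tau/L$.
\end{proof}

\begin{lemma}\label{lem:tube}
For each compact $\mathcal X$ there is $C$ with the following property. Let $x_d$ take values in $\mathcal X$, let $\eps\in(0,1]$ and $\bar d>0$, and put $\tau:=\eps/(C(\bar d+v))$. Then a bounded, piecewise constant, Zeno-free input computed from the samples $x(i\tau)$ achieves \eqref{eq:tube} for all $f,w$ with drift bound $\bar d$. If $g$ is contractive, the samples are not needed.
\end{lemma}

\begin{proof}
We first find a bounded set $\mathcal Y$ in some $\cL^k$ and constants $C_1,\delta_0$ with the following property. Whenever $p\in\mathcal X$ and $\|x-p\|\le\delta\le\delta_0$, some $Y\in\mathcal Y$ satisfies, for all $\sigma\in[0,1]$,
\begin{equation}\label{eq:pull}
\|e^{\sigma Y}(x)-p\|\le C_1\delta,\qquad\|e^{Y}(x)-p\|\le\delta/4 .
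\end{equation}
By compactness it suffices to treat $p$ near a given $p_0$. Choose $Z_1,\dots,Z_n\in\cL$ independent at $p_0$.

For general $g$, take $Y=\sum_l\beta_lZ_l$ with $Y(p)=p-x$. Then $\|\beta\|=O(\delta)$ and $e^{\sigma Y}(x)=x+\sigma(p-x)+O(\delta^2)$, which gives \eqref{eq:pull}.

For contractive $g$, Lemma~\ref{lem:jets} and scaling give $Y_0\in\cL$ with $Y_0(p_0)=0$ and $\|\exp DY_0(p_0)\|<1/8$. Let $Y:=Y_0-\sum_l\beta_l(p)Z_l$, with $\beta(p)$ chosen so that $Y(p)=0$. Since $\beta$ is continuous and $\beta(p_0)=0$, we have $\|\exp DY(p)\|\le1/8$ for $p$ near $p_0$. Taylor's formula gives \eqref{eq:pull}, and now $Y$ \emph{does not depend on $x$}.

On $[i\tau,(i+1)\tau]$, apply the input of Lemma~\ref{lem:emul} for the field that belongs to $p=x_d(i\tau)$ and $x=x(i\tau)$. Let $C_2$ be the constant of that lemma. The variable $y(t):=\Phi_t^{-1}(x(i\tau+t))$ obeys $\dot y=D\Phi_t(y)^{-1}(f+w)$. Hence, up to the first violation of \eqref{eq:tube},
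\begin{equation}\label{eq:pert}
\|x(i\tau+t)-\Phi_t(x(i\tau))\|\le C_2^2\,\bar d\,\tau .
\end{equation}
Set $\delta:=\eps\min(\delta_0,1/(C_1+1))$. Choose $N$ of order $1/\eps$ with $C_2/N\le\delta/4$, and choose $C$ so that $(C_2^2\bar d+v)\tau\le\delta/2$.

Suppose the tracking error is at most $\delta$ at time $i\tau$. By \eqref{eq:pull} and \eqref{eq:pert}, it is at most $(C_1+3/4)\delta<\eps$ during the period and at most $\delta$ at its end. Induction on $i$ proves \eqref{eq:tube}.
\end{proof}

Lemma~\ref{lem:tube} proves part 3 and the first claim of part 1. For an unknown drift bound, let $t_0:=0$ and $e:=x-x_d$. The sensor transmits the state at the times
\[
t_{j+1}:=\inf\{t>t_j\,|\,\|e(t)-e(t_j)\|\ge2^{-j-1}\eps\}.
\]
From $t_j$ on, the controller applies the open-loop input of Lemma~\ref{lem:tube} for the reference $x_d+e(t_j)$, the radius $2^{-j-1}\eps$, and the presumed drift bound $2^j$. The partial sums of the radii are below $\eps$, so all these tubes lie inside \eqref{eq:tube}. Once $2^j\ge\bar d$, Lemma~\ref{lem:tube} gives $t_{j+1}=\infty$. This completes part 1.

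\section{Communication Lower Bound}\label{sec:lower}

Part 2 takes four steps. Lemma~\ref{lem:count} reduces it to open-loop inputs. Lemma~\ref{lem:alg} derives an algebraic identity from the failure of contractivity, and Lemma~\ref{lem:coord} turns this identity into a conservation law. Lemma~\ref{lem:escape} uses the law to bound the time for which the sensor can be silent.

Fix $x_0$, $f$, $W$, and $\eps$. An input \emph{confines for time $\theta$} if, from some initial point, all solutions of \eqref{eq:sys} with $\|w\|\le W$ stay in $B_\eps(x_0)$ on $[0,\theta]$.

\begin{lemma}\label{lem:count}
Let a scheme satisfy $\phi_{\eps,T}$ for all $\|w\|\le W$, and suppose that no input available to it confines for time $\theta$. Then some noise causes at least $\lfloor T/\theta\rfloor$ messages in $[0,T]$.
\end{lemma}

\begin{proof}
Suppose the noise has been chosen on $[0,s]$, where $s+\theta\le T$. If no continuation caused a message in $(s,s+\theta]$, all continuations would receive the same input, and this input would confine for time $\theta$. So we may choose a continuation that causes a message, and repeat.
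\end{proof}

\subsection{Balanced Chains}

Define the Lie algebras $\cI:=\{Y\in\cL\,|\,Y(x_0)=0\}$ and $\fr h:=\{DY(x_0)\,|\,Y\in\cI\}$. Evaluation at $x_0$ identifies $\cL/\cI$ with $\R^n$. For $A\in\cI$, the map $\ad A$ acts on this quotient as $-DA(x_0)$.

\begin{definition}
A chain of Lie subalgebras $\cI=\cM_0\subsetneq\dots\subsetneq\cM_q=\cL$ is \emph{balanced} if there are $c_j\ge0$, not all zero, such that
\begin{equation}\label{eq:bal}
\sum_{j=1}^qc_j\tr\big(\ad A\,\big|\,\cM_j/\cM_{j-1}\big)=0\quad\text{for all }A\in\cI .
\end{equation}
\end{definition}

We use three standard facts on finite-dimensional real Lie algebras. Here $\rad$ denotes the radical. A subalgebra of a semisimple algebra is \emph{parabolic} if its complexification contains a Borel subalgebra; the whole algebra is allowed.

(F1) Every Lie algebra is the sum of its radical and a semisimple subalgebra. On an irreducible module, the action of the radical commutes with that of the whole algebra \cite[Ch.~I, \S\S5--6]{bourbaki}.

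(F2) A maximal proper subalgebra of a semisimple algebra is parabolic or reductive \cite[Ch.~VIII, \S10]{bourbaki}. If $\fr q$ is parabolic in $\fr s$, then the preimage of a parabolic subalgebra of $\fr q/\rad\fr q$ is parabolic in $\fr s$.

(F3) For $\fr q$ parabolic in $\fr s$, the restricted roots give a grading $\fr s=\bigoplus_{\alpha\in\mathbb Z^d}\fr s_\alpha$ with the following properties \cite[Sec.~VII.7]{knapp}.
\begin{itemize}
\item Every $\alpha$ that occurs is componentwise $\ge0$ or $\le0$, and all $\pm\mathsf e_i$ occur.
\item $\fr q=\fr s_0\oplus\fr n$, where $\fr n:=\bigoplus_{\alpha\ge0,\,\alpha\ne0}\fr s_\alpha$.
\item $\fr s_0$ is reductive with center $\fr z$, and $\rad\fr q=\fr z\oplus\fr n$.
\item There is a linear $\beta:\fr z\to\R^d$ such that, for $Z\in\fr z$, all eigenvalues of $\ad Z$ on $\fr s_\alpha$ have real part $\alpha^T\beta(Z)$.
\end{itemize}

\begin{lemma}\label{lem:alg}
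Under the hypotheses of part 2 of Theorem~\ref{thm:main}, a balanced chain exists.
\end{lemma}

\begin{proof}
\emph{Step 1: a relation among composition factors.} Take any composition series of the $\fr h$-module $\R^n$, and let $\tau_i$ be the trace on its $i$th factor. We claim that a nontrivial nonnegative combination of the $\tau_i$ vanishes on $\fr h$.

If not, Gordan's theorem of the alternative gives $A\in\fr h$ with $\tau_i(A)<0$ for all $i$. Traces vanish on semisimple subalgebras, so by (F1) we may take $A\in\rad\fr h$. On each factor $A$ commutes with $\fr h$. The generalized eigenspaces of $A$ with a given real part therefore sum to a submodule. By irreducibility, all eigenvalues on the factor have the same real part, which is negative. So $A$ is Hurwitz, a contradiction.

The terms of a composition series of $\cL/\cI$ need not be subalgebras. For $n\le2$ they are, because an intermediate term has the form $\cI+\R Y$ and is invariant under $\ad\cI$. If all $g_i$ are divergence free, so is every element of $\cL$, and $\cI\subsetneq\cL$ is balanced. From now on let $\dim\cL<\infty$.

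\emph{Step 2: reduction to a parabolic subalgebra.} Let $\fr s:=\cL/\rad\cL$, and let $\fr p$ be the image of $\cI$. Let $\fr q$ be minimal among the parabolic subalgebras containing $\fr p$.

Suppose that $\fr p+\rad\fr q\ne\fr q$. Then $\fr p+\rad\fr q$ lies in a maximal proper subalgebra $\fr b$ of $\fr q$. By (F2) and the minimality of $\fr q$, the algebra $\fr b/\rad\fr q$ is reductive. Elements of $\fr p$ thus have zero trace on both $\fr b/\rad\fr q$ and $\fr q/\rad\fr q$, and hence on $\fr q/\fr b$. The preimages of $\fr b$ and $\fr q$ in $\cL$, together with $\cI$ and $\cL$, form a balanced chain. We may therefore assume
\begin{equation}\label{eq:full}
\fr p+\rad\fr q=\fr q .
\end{equation}

\emph{Step 3: the chain below $\fr q$.} Let $\mathcal Q$ and $\fr r$ be the preimages in $\cL$ of $\fr q$ and $\rad\fr q$. Then $\fr r$ is a solvable ideal of $\mathcal Q=\cI+\fr r$. Let $\fr r^{(i)}$ be its derived series. An $\ad\cI$-invariant subspace $\cM$ between $\cI+\fr r^{(i+1)}$ and $\cI+\fr r^{(i)}$ equals $\cI+(\cM\cap\fr r^{(i)})$ and contains $[\fr r^{(i)},\fr r^{(i)}]$. It is therefore a subalgebra. Hence the $\cI$-module $\mathcal Q/\cI$ has a composition series consisting of subalgebras. Denote the traces on its factors by $\tau_i$.

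\emph{Step 4: the chain above $\fr q$.} The $\fr q$-module $\fr s/\fr q$ has a filtration with quotients $\fr s_{-\alpha}$, where $\alpha\ge0$ and $\alpha\ne0$, on which $\fr n$ acts by zero. Let $\bar{\fr p}$ be the image of $\fr p$ in $\fr s_0=\fr q/\fr n$. By \eqref{eq:full}, $\bar{\fr p}+\fr z=\fr s_0$, so $\bar{\fr p}$ contains the semisimple algebra $[\fr s_0,\fr s_0]$.

The image of $A\in\cI$ is thus $S+Z$ with $S\in[\fr s_0,\fr s_0]$ and $Z\in\fr z\cap\bar{\fr p}$. Put $\lambda(A):=-\beta(Z)$. On an $\cI$-composition factor $E$ of $\fr s_{-\alpha}$, the element $S$ has zero trace, so $A$ has trace $(\dim E)\,\alpha^T\lambda(A)$. Step 1 now gives
\begin{equation}\label{eq:rel}
\textstyle\sum_ia_i\tau_i+b^T\lambda=0\quad\text{on }\cI,
\end{equation}
with $a_i\ge0$ and $b\in\R^d_{\ge0}$ not all zero.

For $J\subseteq\{1,\dots,d\}$, let $\fr q_J$ be the sum of those $\fr s_\alpha$ with $\alpha_i\ge0$ for all $i\notin J$. This is a subalgebra containing $\fr q$, and it increases with $J$. The trace on $\fr q_J/\fr q$ is $\sigma_J^T\lambda$, where the vector $\sigma_J\ge0$ has support exactly $J$.

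If $b\neq0$, let $J_1$ be its support. Subtract from $b$ the largest multiple of $\sigma_{J_1}$ that leaves a nonnegative vector. The support shrinks, so repeating gives
\[
\textstyle b=\sum_l\kappa_l\sigma_{J_l},\qquad\kappa_l>0,\quad J_1\supsetneq J_2\supsetneq\cdots .
\]
If $b=0$, this sum is empty. Extend the chain of Step 3 by the preimages of the $\fr q_{J_l}$ and by $\cL$. Each $\sigma_{J_l}^T\lambda$ is a sum of traces on consecutive quotients of this chain. Hence \eqref{eq:rel} is a relation of the form \eqref{eq:bal}.
\end{proof}

\subsection{A Conserved Mixed Norm}

\begin{lemma}\label{lem:coord}
Given a balanced chain, there are coordinates $y=(y_1,\dots,y_q)$ near $x_0$, with $y_j\in\R^{n_j}$, and a smooth function $\varphi$ with the following property. For every $Y\in\cL$, the block $Y_j$ depends only on $y_j,\dots,y_q$, and
\begin{equation}\label{eq:cons}
\textstyle\sum_jc_j\dv_{y_j}Y_j+\partial_Y\varphi=0 .
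\end{equation}
\end{lemma}

\begin{proof}
Choose $Z_1,\dots,Z_n\in\cL$ independent at $x_0$. For $x$ near $x_0$, let $\Psi_x:=e^{s_1Z_1}\circ\dots\circ e^{s_nZ_n}$, where the small parameters $s_l$ are determined by $\Psi_x(x_0)=x$. Put $P(x):=D\Psi_x(x_0)$.

For $Y\in\cL$, the maps $\Psi_{e^{tY}(x)}^{-1}\circ e^{tY}\circ\Psi_x$ fix $x_0$ and equal the identity at $t=0$. Their derivative at $t=0$ is a vector field that vanishes at $x_0$. By the chain rule, it is a real linear combination of pullbacks of $Y,Z_1,\dots,Z_n$ by compositions of flows. By Lemma~\ref{lem:jets}, its Jacobian at $x_0$ lies in $\fr h$. This Jacobian is
\begin{equation}\label{eq:omega}
\Omega_Y(x):=P^{-1}\big(DY\,P-\partial_YP\big)(x)\in\fr h .
\end{equation}

The subspaces $E_j:=\{Y(x_0)\,|\,Y\in\cM_j\}$ are $\fr h$-invariant. For a constant vector $a$ we have $[Y,Pa]=-P\Omega_Ya$. So brackets with elements of $\cL$, and hence their flows, preserve the distributions $P(x)E_j$.

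These distributions are involutive. Indeed, let $\xi,\zeta$ be sections of $PE_j$, and let $Y,Z\in\cM_j$ agree with them at $x_0$. The bracket $[\xi-Y,\zeta-Z]$ vanishes at $x_0$, so
\[
[\xi,\zeta](x_0)=\big([\xi,Z]+[Y,\zeta]-[Y,Z]\big)(x_0)\in E_j .
\]
The maps $\Psi_x$ carry this property to nearby points.

By the Frobenius theorem, there are coordinates in which $PE_j$ is spanned by the first $j$ blocks. Repeat the construction of \eqref{eq:omega} in these coordinates. Both $DY$ and $P$ are then block upper triangular, and the $j$th diagonal block of $\Omega_Y$ has trace $\dv_{y_j}Y_j-\partial_Y\ln\det P_{jj}$. Thus \eqref{eq:bal} gives \eqref{eq:cons} with $\varphi:=-\sum_jc_j\ln\det P_{jj}$.
\end{proof}

We also need the Pr\'ekopa--Leindler inequality \cite{gardner}. Let $\lambda\in(0,1)$, and let $F,G,H\ge0$ be integrable with
\begin{equation}\label{eq:pl}
H((1-\lambda)a+\lambda b)\ge F(a)^{1-\lambda}G(b)^\lambda\quad\text{for all }a,b .
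\end{equation}
Then $\int H\ge(\int F)^{1-\lambda}(\int G)^\lambda$.

\begin{lemma}\label{lem:escape}
Suppose a balanced chain exists. There is $C$, depending only on $g$ and $x_0$, such that for every $f$, every $W>0$, and all sufficiently small $\eps$, no input confines for a time longer than $C\eps/W$.
\end{lemma}

\begin{proof}
Work on a cube $\mathcal O$ centered at $x_0$ and relatively compact in the chart of Lemma~\ref{lem:coord}. Scale \eqref{eq:cons} so that $\sum_jc_jn_j=1$, and add a constant to $\varphi$ so that $\varphi\ge0$ on $\mathcal O$.

For an upper semicontinuous $F:\R^n\to\R_{\ge0}$ with compact support, set $F_0:=F$ and
\[
F_j(y_{j+1},\dots,y_q):=\Big(\int F_{j-1}(y_j,\dots,y_q)^{1/c_j}\,dy_j\Big)^{c_j},
\]
with a supremum over $y_j$ if $c_j=0$. Each $F_j$ is again upper semicontinuous. Define $\cN(F):=F_q$. This functional is monotone, positively homogeneous, and translation invariant. It satisfies $\cN(F(\cdot/s))=s\cN(F)$, and $\cN(1_Q)=1$ for $Q:=[0,1]^n$.

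For compact $R\subset\mathcal O$, put $V(R):=\cN(e^\varphi1_R)$. There is $C_0$ such that, for small $\eps$,
\begin{equation}\label{eq:small}
V(R)\le C_0\eps\quad\text{if }R\subseteq B_\eps(x_0).
\end{equation}

\emph{Step 1: inputs conserve $V$.} Choose $X\in\cL$ with $X(x_0)=f(x_0)$. Let $\Phi$ be a transition map of the field $Y^t:=X+gu(t)\in\cL$, and suppose that the trajectories from $R$ stay in $\mathcal O$. Multiply the $j$th block of $Y^t$ by a cutoff in $y_j,\dots,y_q$ that equals one on $\mathcal O$. Then $\Phi$ becomes a block triangular diffeomorphism of $\R^n$.

The determinant $J_j:=\det(\partial\Phi_j/\partial y_j)$ depends only on $y_j,\dots,y_q$. Changing variables one block at a time gives
\[
\textstyle\cN\big((F\circ\Phi)\prod_jJ_j^{c_j}\big)=\cN(F).
\]
By \eqref{eq:cons} and Liouville's formula, $e^{\varphi\circ\Phi}\prod_jJ_j^{c_j}=e^\varphi$ on $R$. Taking $F=e^\varphi1_{\Phi(R)}$ yields
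\begin{equation}\label{eq:inv}
V(\Phi(R))=V(R).
\end{equation}

\emph{Step 2: noise increases $V$.} If $F,G,H$ satisfy \eqref{eq:pl}, so do $F_j,G_j,H_j$ for every $j$. For $c_j>0$, this follows by applying the Pr\'ekopa--Leindler inequality in $y_j$ to the powers $1/c_j$. For $c_j=0$ it is immediate. Hence $\cN(H)\ge\cN(F)^{1-\lambda}\cN(G)^\lambda$.

Choose $L$ so that $|\varphi(y+b)-\varphi(y)|\le Ls$ whenever $b\in sQ$ and $y,y+b\in\mathcal O$. We claim that, for nonempty $R$ with $R+sQ\subset\mathcal O$,
\begin{equation}\label{eq:grow}
V(R+sQ)\ge e^{-Ls}\,(V(R)+s).
\end{equation}
If $V(R)=0$, this holds because $R+sQ$ contains a translate of $sQ$. Otherwise take $\lambda:=s/(V(R)+s)$ and
\begin{gather*}
F(a):=(e^\varphi1_R)((1-\lambda)a),\qquad G(b):=1_{sQ}(\lambda b),\\
H:=e^{\varphi+Ls}\,1_{R+sQ}.
\end{gather*}
Since $\varphi\ge0$, these functions satisfy \eqref{eq:pl}. Moreover, $\cN(F)=\cN(G)=V(R)+s$. This proves \eqref{eq:grow}.

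\emph{Step 3: reachable sets.} Let $\eps$ be so small that $B_{2\eps}(x_0)\subset\mathcal O$, that $\|f-X\|\le W/2$ on this ball, and that $LC_0\eps\le1/4$. Let $u$ confine for time $\theta$ from a point $p$. Divide $[0,\theta]$ into equal steps of length $\Delta$, and let $\Phi^i$ be the transition map of $Y^t$ over the $i$th step. Define
\[
R_0:=\{p\},\qquad R_{i+1}:=\Phi^i(R_i)+sQ,\qquad s:=\kappa W\Delta .
\]
We show that, for a constant $\kappa>0$ depending only on the chart and for small $\Delta$, every point of $R_i$ is reached at time $i\Delta$ under an admissible noise.

Assume this for $i$, so that $R_i\subseteq B_\eps(x_0)$. Add $tb/\Delta$, with $b\in sQ$ and $t\in[0,\Delta]$, to an integral curve of the field over the $i$th step that starts in $R_i$. The input $u$ is fixed and bounded on $[0,\theta]$. For small $\Delta$, the new curve therefore stays in $B_{2\eps}(x_0)$, and its velocity differs from the field by at most $2\sqrt n\,\kappa W$. For suitable $\kappa$, this difference is at most $W/2$ in the original coordinates. The curve thus solves \eqref{eq:sys} with a piecewise continuous noise of norm at most $W$, which completes the induction.

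By \eqref{eq:small}--\eqref{eq:grow}, once $Ls\le1/4$,
\[
V(R_{i+1})\ge(1-Ls)(V(R_i)+s)\ge V(R_i)+s/2 .
\]
Summing over the $\theta/\Delta$ steps gives $\kappa W\theta/2\le C_0\eps$.
\end{proof}

Lemmas~\ref{lem:alg} and~\ref{lem:escape}, together with Lemma~\ref{lem:count} for $\theta=2C\eps/W$, prove part 2. The proof of Theorem~\ref{thm:main} is complete.

\section{Generic Systems}\label{sec:generic}

A property is called \emph{generic at $x_0$} if it holds whenever a certain nonzero polynomial in finitely many Taylor coefficients of $g$ at $x_0$ does not vanish. The next theorem shows that contractivity is generic, and determines for generic square systems the input magnitude at which messages become unnecessary.

\begin{theorem}\label{thm:generic}
Let Assumption~\ref{ass} hold, and fix $x_0$.
\begin{enumerate}
\item For $m\ge2$, contractivity is generic at $x_0$.
\item For $m=n\ge3$, the following is generic at $x_0$. Given $f$ and $W>0$, there are $c,C>0$ such that, for all small $\eps$ and all $T$:
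\begin{itemize}
\item an open-loop input with $\|u\|\le C\eps^{-2}$ satisfies $\phi_{\eps,T}$ for all $\|w\|\le W$;
\item any scheme that does so with $\|u\|\le c\eps^{-2}$ sends at least $\lfloor WT/(7\eps)\rfloor$ messages for some such noise.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $x_0=0$, and let $\mathcal J$ denote integration in $x_1$ from $0$. If $g_1=\mathsf e_1$, then $\ad g_1=\partial/\partial x_1$.

1) The values and Jacobians at $0$ of $(\ad g_1)^{2l}g_2$, for $0\le l<n+n^2$, form a square matrix. Its determinant is a polynomial in the Taylor coefficients of $g$. Where it is nonzero, some $Y\in\cL$ has $Y(0)=0$ and $DY(0)=-I$.

To see that the polynomial is nonzero, take a basis $(b_l,A_l)$ of $\R^n\times\R^{n\times n}$. Set $g_1:=\mathsf e_1$ and $g_2:=\sum_l\mathcal J^{2l}(b_l+A_lx)$. The $l$th term contains only monomials of degrees $2l$ and $2l+1$. Hence $(\ad g_1)^{2l}g_2$ has value $b_l$ and Jacobian $A_l$ at $0$.

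2) Let $g(0)$ be invertible. For $j=2,3$, the field
\[
Y_j:=[g_1,g_j]-g\,g(0)^{-1}[g_1,g_j](0)\in\cL^1
\]
vanishes at $0$, and $A_j:=DY_j(0)$ is rational in the Taylor coefficients. Any pair $A_2,A_3$ occurs: take $g_j:=\mathsf e_j+\mathcal J(A_jx)$ for $j=2,3$, and $g_j:=\mathsf e_j$ otherwise. The matrix $\mathrm{diag}(2,4,\dots,2^n)$ and the all-ones matrix generate the Lie algebra $\R^{n\times n}$, because the differences $2^i-2^j$, $i\ne j$, are distinct. Generation is certified by a nonzero determinant, so $A_2,A_3$ generate $\R^{n\times n}$ generically.

In that case $I/8$ is a finite product of matrices $\exp(tA_j)$, by the Chow--Rashevskii theorem on the group of matrices with positive determinant. The corresponding sequence of flows of $Y_2,Y_3$ satisfies the estimates \eqref{eq:pull} with $p=0$. Emulate these flows one after another within each period, using Lemma~\ref{lem:emul} with $k=1$. The proof of Lemma~\ref{lem:tube} applies with other constants and gives $\|u\|=O(N/\tau)=O(\eps^{-2})$.

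For the lower bound, let $u$ confine for time $\theta$. Let $x$ and $x+e$ be the solutions for $w=0$ and $w=W\mathsf e_1$, so that $e(0)=0$ and $\|e\|\le2\eps$. With $G_i:=Dg_i(0)$ and $\xi:=g(0)^{-1}x$,
\begin{align*}
\dot e&=\textstyle\sum_iu_iG_ie+W\mathsf e_1+O(\eps^2\|u\|+\eps),\\
\dot\xi&=u+O(\eps\|u\|+1).
\end{align*}
The corrected difference $z:=e-\sum_i\xi_iG_ie$ therefore obeys $\dot z=W\mathsf e_1+O(\eps^2\|u\|+\eps)$. For small $c$ and $\eps$, we obtain $\dot z_1\ge W/2$ and $\|z\|\le3\eps$. Hence $\theta\le6\eps/W$, and Lemma~\ref{lem:count} applies.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
The input fields of each omnidirectional robot in \cite{source} are constant combinations of $(\cos x_3,\sin x_3,0)$, $(-\sin x_3,\cos x_3,0)$, and $(0,0,1)$. They are divergence free and hence not contractive, so holding a pose against noise takes order $T/\eps$ messages. By Theorem~\ref{thm:generic}, an arbitrarily small perturbation of $g$ by a Gaussian times a polynomial matrix makes it contractive.
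\end{example}

\begin{example}
Let $g_1=(1,0)$ and $g_2=(\cos x_1,\,2-\sin x_1\sin x_2)$. Since $\det g\ge1$, no field $ga$ with $a\ne0$ has an equilibrium. However, $[g_1,g_2]=(-\sin x_1,\,-\cos x_1\sin x_2)$ vanishes at $0$ with Jacobian $-I$. Part 1 of Theorem~\ref{thm:main} thus applies to references anywhere in the plane.
\end{example}

\begin{example}
The fields $(1,0)$, $(0,1)$, and $(x_1,\alpha x_2)$ span a three-dimensional Lie algebra, and they are contractive exactly when $\alpha>0$. For $\alpha\le0$, order $T/\eps$ messages are needed, although for $\alpha\ne-1$ the input can shrink areas at any rate.
\end{example}

\begin{example}\label{ex:roll}
The additional hypothesis in part 2 of Theorem~\ref{thm:main} cannot be omitted. Let the state be $(\xi,\zeta,p,s)\in\R^2\times\R\times\R^{1\times2}\times\R$. Lift a field $X=(a,b)$ on the space of $(\xi,\zeta)$ by
\[
\dot p=b_\xi+b_\zeta p-pM,\quad\dot s=-s\tr M,\quad M:=a_\xi+a_\zeta p ,
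\]
where subscripts denote partial derivatives. The lifted flow transports the plane $d\zeta=p\,d\xi$ and divides $s$ by the factor by which it expands $\xi$-area on this plane. Being induced by an action of diffeomorphisms, lifting preserves brackets. Let the columns of $g$ be $\partial_s$ and the lifts of a basis of the polynomial fields of degree at most two. Then $gg^T>0$.

Every element of $\cL$ is a lift plus a field $h(\xi,\zeta,p)\partial_s$. At an equilibrium its Jacobian is block triangular, with $DX$ and $-\tr M$ among the diagonal blocks. Since $\dot p=0$ there, $M$ is the restriction of $DX$ to an invariant plane. The two blocks cannot both be Hurwitz, so $g$ is not contractive.

Nevertheless, $\phi_{\eps,T}$ at $x_0=0$ needs no messages. Let $\delta:=\eps/5$, and let $K$ be the set on which $\xi,\zeta,p,s$ each have norm at most $\delta$. Apply to the slice $K\cap\{\zeta=0,\,p=0\}$ the lifts of the following flows:
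\begin{enumerate}
\item $\partial_{\xi_1}$ for time $2\delta$;
\item $\xi_2\partial_\zeta$ for a small time $\kappa$;
\item $\zeta(\xi_1\partial_{\xi_2}-\xi_2\partial_{\xi_1})$ for time $99/(\kappa\delta)$;
\item $-\xi_1\partial_{\xi_1}-\xi_2\partial_{\xi_2}$ for time $\ln4$.
\end{enumerate}
After the second flow, $\xi_1\ge\delta$, $\|\xi\|\le3\delta$, and $\zeta=\kappa\xi_2$. The third flow rotates $\xi$ by the angle $\lambda\xi_2$, as $\lambda$ runs from $0$ to $99/\delta$. Its area factor $1+\lambda\xi_1$ is at least $1$ throughout and at least $100$ at the end. The fourth flow divides $\xi$ by $4$ and multiplies $s$ by $16$. At all times, $\zeta$ and $p$ are $O(\kappa)$.

For small $\kappa$, the slice thus stays in the interior of $B_{4\delta}(0)$ and ends in the interior of $K$. The same holds for a neighborhood of the slice. A preliminary flow of $-\zeta\partial_\zeta$, which contracts $\zeta$ and $p$ and fixes $\xi$ and $s$, moves all of $K$ into this neighborhood. The five flows together map $K$ into its interior. By the estimate \eqref{eq:pert}, repeating them fast enough keeps the state in $B_\eps(0)$ for any given drift bound.
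\end{example}

\section{Conclusion}\label{sec:conclusion}

For analytic, bracket-generating input fields with a finite-dimensional Lie algebra and unconstrained inputs, the need for sensor communication is all or nothing. Either every STL task with a robust reference can be met without messages, given a drift bound, or holding a small ball already requires the message rate of periodic sampling up to a constant. Without the restriction on dimension, the first behavior is generic for two or more inputs. The silent controllers rely on a model of $g$ and on large, rapidly switching inputs, and Theorem~\ref{thm:generic} shows that large inputs are unavoidable for generic square systems with $n\ge3$. Non-contractive systems with infinite-dimensional algebras are not fully classified here. Example~\ref{ex:roll} shows that they require a different criterion.

\end{document}
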